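# Cross-Validation Through Time with Bounded Memory: Trading Hold-Out Data for Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box methods for online distribution shift need to know, at every round, how accurate their learners are. Cross-validation-through-time (Baby et al., 2025) finds out by storing all past hold-out data. We ask how much of this data is needed, and whether frozen copies of the learner can replace it. Suppose that $m$ points arrive per round and that each update changes the predictions on at most a $\beta$ fraction of the inputs. With $S\le m/\beta$ stored points and $k$ frozen copies, the optimal worst-round squared error is, up to logarithmic factors,

$$\min\left\{\Big(\frac{\beta}{m}\Big)^{\frac{2k+2}{2k+3}},\ \ \frac{\beta^{\frac{k}{k+1}}}{m},\ \ \Big(\frac{\beta}{m}\Big)^{\frac{k+1}{k+2}}S^{-\frac{1}{k+2}}\right\}.$$

Our algorithm also adapts to unknown change points. The lower bound holds for every randomized, data-dependent way of using the memory. For learners whose updates shrink inversely with age, we recover the model-selection rate of Baby et al. with no hold-out set.

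## 1 Introduction

A system that learns from a changing datastream usually keeps several models and must decide which one to trust. The meta-algorithm AWE of Baby et al. (2025) runs $O(\log T)$ restarted instances of an online learner (OL) and compares them by *cross-validation-through-time* (CVTT). Part of each batch is held out, and every instance is re-evaluated on an adaptively chosen window of the hold-out data. If $m$ points are held out per round and the distribution has been constant for $r$ rounds, the error is $\tilde O(1/\sqrt{mr})$.

Baby et al. note that this requires storing all hold-out data, and suggest keeping only a recent part in practice. Evaluating on $S$ retained points gives error $1/\sqrt S$. This treats each round's model as unrelated to the last, although an online learner often changes slowly. A validator could reuse old evaluations. It could also keep *snapshots*, that is, frozen earlier models, and evaluate them on fresh data. We determine what these resources are worth in the following protocol.

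> **Framework 1: Validation with $S$ points and $k$ snapshots.** In each round $t=1,\dots,T$:
> 1. The validator holds the live model $h_t$, at most $k$ snapshots and at most $S$ stored points.
> 2. A batch $Z_t$ of $m$ labelled points is drawn i.i.d. from $\mathcal D_t$.
> 3. The validator runs any models it holds on any stored or fresh points, and outputs an estimate $\hat a_t$ of the accuracy of $h_t$.
> 4. It keeps at most $k$ of the models and at most $S$ of the points. The other points go to the learner, which produces $h_{t+1}$.

Our contributions are the following.

- We give a validator that attains the rate in the abstract and adapts to unknown change points (Theorem 1).
- We prove a matching lower bound in all four parameters (Theorem 2). With one point per round and no stored data, the optimal errors for $k=0,1,2,\dots$ are $\beta^{1/3},\beta^{2/5},\beta^{3/7},\dots$, up to logarithmic factors.
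- We remove the hold-out set from AWE when the updates of the OL shrink inversely with its age (Corollary 4).

**Notes on key technical novelties.**

**a) Every snapshot schedule has a blind spot.** A snapshot helps only while it stays frozen, but must be replaced to stay close to the live model. For every schedule we construct a round, and a change in accuracy before it, that the available comparisons barely register (Lemma 7).

**b) A direction chosen after the data.** The blind spot depends on the schedule, which may be random and data-dependent. We therefore use an information inequality in which both the round and the direction of perturbation depend on the transcript.

## 2 Related Work

CVTT builds on the adaptive window rule of Mazzetto and Upfal (2023). Han et al. (2024) study model assessment and selection under temporal shift, and Baranovski (2026) studies fold weighting under drift. Our concern is the memory that validation requires.

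Testing on each point before training on it needs no storage (Dawid, 1984; Blum et al., 1999). Averaged over a window, it gives the cube-root rate familiar from drifting distributions (Barve and Long, 1997). This is our case $k=S=0$.

The closest estimator we know is OEUVRE (Pardeshi et al., 2025), which recursively combines evaluations of the current and previous models. In our setting, a recursion of this kind with weight $\alpha$ has variance of order $\beta/(m\alpha)+\alpha/m$. The best choice gives $\sqrt\beta/m$, our second term at $k=1$. Our first term improves on this polynomially for small batches, and each further snapshot improves the exponents again. We know of no earlier lower bound in terms of snapshots.

The upper bound combines known devices: multilevel differences (Giles, 2008), nested reference points (Zhou et al., 2018), rotating survey panels (Patterson, 1950) and intersection of confidence intervals (Goldenshluger and Nemirovski, 1997). The lower bound starts from the van Trees inequality (Gill and Levit, 1995), applied conditionally on the data as in Bacharach et al. (2019). Snapshot schedules also appear in online checkpointing (Bar-On et al., 2017), where the objective is even spacing.

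## 3 Problem Setting

For $z=(x,y)$, write $c(h,z)=\mathbb I\{h(x)=y\}$ and $\mathrm{Acc}_t(h)=E_{z\sim\mathcal D_t}\,c(h,z)$. The distributions are fixed in advance and the batches are independent. The validator may be randomized and may remember all its observations. It accesses a model only by running it on a point it currently holds.

A learner has *churn* at most $\beta$ if, almost surely, for all $s$ and $t$,

$$\Pr_{(x,y)\sim\mathcal D_t}\big[h_{s+1}(x)\ne h_s(x)\big]\le\beta .$$

Its accuracy need not be monotone. We take $0<\beta\le1/3$ and $0\le S\le m/\beta$. At $S=m/\beta$ our rate meets the ordinary hold-out rate $1/\sqrt S$.

Define $g\ge1$, $\ell\ge1$ and $\varepsilon$ by

$$\ell=\max\Big\{1,\ \frac{Sg}{m},\ \sqrt{\frac{g}{m\beta}}\Big\},\qquad \ell\,g^{k+1}=\frac1\beta,\qquad \varepsilon^2=\frac{\beta g}{m}.\tag{1}$$

The solution exists and is unique, because $\ell g^{k+1}$ increases continuously to infinity and is at most $1/\beta$ at $g=1$. Solving the three cases shows that $\varepsilon^2$ is the minimum in the abstract, with the third term omitted when $S=0$. Below, $C$ and $c_0$ denote absolute positive constants.

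## 4 Algorithm

Fix a round $t$ and write $A_s=\mathrm{Acc}_t(h_s)$. Testing each $h_\tau$ on its own batch estimates the *average* of $A_\tau$ over a window. To reach $A_t$, we also need the differences $A_t-A_\tau$. We assemble them from *links*, which estimate differences between nearby models. Nearby models rarely disagree, so links have small variance.

### 4.1 Snapshot Ladder and Rotating Panel

Put $G=\lfloor g\rfloor+1$ and $L_i=\lfloor\ell\rfloor G^i$ for $0\le i\le k$. Let $[\tau]_0=\tau$. For $i\ge1$, let $[\tau]_i$ be the largest multiple of $L_i$ strictly below $\tau$.

In round $\tau$, snapshot $i$ is $h_{[\tau]_i}$, where $h_0=h_1$. This is feasible because $[\tau+1]_i\in\{[\tau]_i,\tau\}$. The validator stores the $S$ most recent points, so training data is delayed but never discarded.

Fix a window length $w$, and let $\mathrm{clip}(x,V)$ be the projection of $x$ onto $[-V,V]$.

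**Panel links.** Let $n=\min\{S,mw\}$, and let $\Pi_\tau$ be the last $n$ points that arrived before round $\tau$. For $0\le s'-s<\min\{w,L_0\}$, set

$$U(s,s')=\frac1n\,\mathrm{clip}\Big(\sum_{\tau=s+1}^{s'}\sum_{z\in\Pi_\tau}\big[c(h_\tau,z)-c(h_{\tau-1},z)\big],\ n\beta(s'-s)\Big).$$

The values $c(h_{\tau-1},z)$ were recorded in round $\tau-1$. If $S=0$, set $U=0$. The target of this link is $A_{s'}-A_s$.

**Snapshot links.** For $0\le p<k$ and a positive multiple $s$ of $L_p$, set

$$Y_p(s)=\frac1{mL_p}\,\mathrm{clip}\Big(\sum_{\tau=s-L_p+1}^{s}\sum_{z\in Z_\tau}\big[c(h_{[\tau]_p},z)-c(h_{[\tau]_{p+1}},z)\big],\ mL_p\beta L_{p+1}\Big).$$

For $p=0$, add the correction $L_0^{-1}\sum_{\tau=s-L_0+1}^sU(\tau,s)$. The target of $Y_p(s)$ is $A_{[s]_p}-A_{[s]_{p+1}}$.

### 4.2 Cross-Validation Through Links

For $1\le i\le k$ and a round $\tau$, let $\tau_j=L_j\lfloor\tau/L_j\rfloor$ for $j<i$, and let $\tau_i=[\tau]_i$. We estimate $A_\tau-A_{[\tau]_i}$ by

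$$B_i(\tau)=U(\tau_0,\tau)+\sum_{j<i:\ \tau_j>\tau_{j+1}}\ \sum_{p=0}^{j}Y_p(\tau_j).$$

Now let $t-w<\tau\le t$. If $w\le L_0$, put $\Delta(\tau,t)=U(\tau,t)$. If $L_{i-1}<w\le L_i$, put

$$\Delta(\tau,t)=\begin{cases}B_i(t)-B_i(\tau)&\text{if }[\tau]_i=[t]_i,\\ B_i(t)+B_i([t]_i)-B_i(\tau)&\text{otherwise.}\end{cases}$$

> **Algorithm 1.** Let $\Lambda=\ln(6T^3/\delta)$. In round $t$, for $w=1$ and each $2\le w\le\min\{L_k,t/4\}$, compute
> $$\hat a_t(w)=\frac1w\sum_{\tau=t-w+1}^t\Big[\frac1m\sum_{z\in Z_\tau}c(h_\tau,z)+\Delta(\tau,t)\Big],\qquad R_w=24(k+1)^2\varepsilon\sqrt\Lambda+3\sqrt{\frac{\Lambda}{mw}}.$$
> Find the largest $\hat w$ for which the intervals $\hat a_t(w)\pm R_w$, $w\le\hat w$, have a common point. Output such a point, projected onto $[0,1]$.

The algorithm makes at most $(k+1)m+S$ forward passes per round.

## 5 Theory

The proofs are in Appendix B.

**Theorem 1.** *Suppose the learner has churn at most $\beta$. With probability at least $1-\delta$, for all $r\le t\le T$ such that $\mathcal D_{t-r+1}=\dots=\mathcal D_t$, Algorithm 1 satisfies*

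$$|\hat a_t-\mathrm{Acc}_t(h_t)|\le C\sqrt\Lambda\,\Big((k+1)^2\varepsilon+\frac1{\sqrt{mr}}\Big).$$

With $\lceil\log_2(1/\beta)\rceil$ snapshots we already have $g\le2$, and further snapshots can be left unused. The factor $(k+1)^2$ is therefore at most polylogarithmic.

The next theorem shows that $\varepsilon$ cannot be improved, however long the distribution has been constant.

**Theorem 2.** *Let $t_0\ge0$ be an integer with $T\ge t_0+1/\beta$. For every validator in Framework 1, there are a stationary stream and a learner with churn at most $\beta$ such that*

$$E\max_{t_0<t\le t_0+1/\beta}\big(\hat a_t-\mathrm{Acc}_t(h_t)\big)^2\ \ge\ \frac{c_0\,\varepsilon^2}{\ln(1/\beta)}.$$

For $t_0\ge1/\beta$, Theorem 1 with $\delta=\varepsilon^2$ bounds the same expectation by $\tilde O(\varepsilon^2)$. The two theorems thus match.

**Remark 3 (how much hold-out data is needed).** CVTT reaches error $1/\sqrt{mr}$ by storing $mr$ points. Let $\rho=\beta r\le1$ be the total churn over that window. Rearranging (1) shows that $\varepsilon\le1/\sqrt{mr}$ holds exactly when

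$$S\ge mr\,\rho^{k+1},\qquad\text{or}\qquad r\rho^k\le1,\qquad\text{or}\qquad\rho^{k+1}\le\frac1{\sqrt{mr}}.$$

In the last two cases no stored data is needed. Otherwise, for fixed $k$ and up to logarithmic factors in the error, a fraction $\rho^{k+1}$ of the window is necessary and sufficient. Each snapshot multiplies the required storage by $\rho$.

We now return to AWE. The *age* of an instance is the number of batches it has been trained on.

**Corollary 4.** *Consider a pool of $O(\log T)$ restarted instances, each trained on entire batches. Suppose the update that brings an instance to age $a$ has churn at most $\kappa/a$, where $\kappa\ge1$ is known. Using no stored points and $O(\log^2T)$ models, one can select an instance $\hat f_t$ at the end of each round with the following guarantee. With probability at least $1-\delta$, whenever $\mathcal D_{t-r+1}=\dots=\mathcal D_t$, every current instance $f$ of age $a$ satisfies*

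$$\mathrm{Acc}_t(f)-\mathrm{Acc}_t(\hat f_t)\le\tilde O\Big(\sqrt{\frac{\kappa}{m(a+1)}}+\frac1{\sqrt{mr}}\Big).$$

The analysis of Baby et al. relies on two comparators: the never-restarted learner, and the instance that has seen a quarter of the data since the last shift. Both have $a+1=\Omega(r)$. For constant $\kappa$, we obtain their rate $\tilde O(1/\sqrt{mr})$ against both, and neither comparator now loses data to a hold-out split.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, how stored data, snapshots, batch size and churn together limit the validation of an online learner. Natural next questions are the optimal error at a typical round, and whether selecting a model can require less memory than estimating its accuracy.

## A Limitations and Further Discussion

Memory is counted in models and points, so Theorem 2 is not a lower bound in bits. It concerns estimation at the worst round, for the worst learner with the given churn. Theorem 1 needs a known churn bound that holds under every distribution in the stream, and it treats piecewise stationary shifts. Corollary 4 does not cover the logit ensemble that AWE also considers. Whether a snapshot is cheaper than the data it replaces depends on the size of the model, and we report no experiments.

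## B Omitted Technical Details

### B.1 The Upper Bounds

**Lemma 5.** *Let $X_1,X_2,\ldots\in\{-1,0,1\}$ be a finite adapted sequence with $\sum_j\Pr(X_j\ne0\mid\text{past})\le V$ almost surely. Put $\mu=\sum_jE[X_j\mid\text{past}]$. With probability at least $1-2e^{-\Lambda}$,*

$$\Big|\mathrm{clip}\Big(\sum_jX_j,V\Big)-\mu\Big|\le\min\{2V,\ 3\sqrt{V\Lambda}\}.$$

*Proof.* Since $|\mu|\le V$, clipping cannot increase the error, and the clipped error is at most $2V$. This settles the case $V<\Lambda$. The centred sum is a martingale with increments bounded by 2 and predictable variance at most $V$. By Freedman's inequality (1975), its absolute value is at most $\sqrt{2V\Lambda}+4\Lambda/3$ with the stated probability. For $V\ge\Lambda$, this is at most $3\sqrt{V\Lambda}$. ∎

**Lemma 6.** *If each link used is within $\eta$ of its target, then $|\Delta(\tau,t)-(A_t-A_\tau)|\le3(k+1)^2\eta$. The estimate $\hat a_t(w)$ uses only points from the last $4w$ rounds and models with index at least $t-(G+1)w$.*

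*Proof.* The case $w\le L_0$ is immediate, so let $L_{i-1}<w\le L_i$.

If $\tau_j>\tau_{j+1}$, then $\tau_{j+1}=[\tau_j]_{j+1}$. The targets of $Y_0(\tau_j),\dots,Y_j(\tau_j)$ therefore sum to $A_{\tau_j}-A_{\tau_{j+1}}$. Hence the targets in $B_i(\tau)$ sum to $A_\tau-A_{[\tau]_i}$, and there are at most $1+i(i+1)/2\le(k+1)^2$ of them.

If $[\tau]_i\ne[t]_i$, then $t-\tau<L_i$ gives $[\,[t]_i\,]_i=[\tau]_i$. In both cases of its definition, the targets in $\Delta(\tau,t)$ thus sum to $A_t-A_\tau$.

Each argument of $B_i$ exceeds $t-w$. Rounding it down, averaging within a snapshot link, and forming a panel each reach back at most $w$ further rounds. Every model used has index at least $[t-w+1]_i\ge t-w-L_i$, and $L_i<Gw$. ∎

**Proof of Theorem 1.** Order the points by arrival and condition on the learner's random seed. Points are released in this order. So whenever the algorithm evaluates $c(h,z)$, the model $h$ is determined by points that precede $z$. We can therefore apply Lemma 5 to three kinds of sums.

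*Panel links.* A point $z$ lies in $\Pi_\tau$ for an interval of rounds $(u_z,v_z]\subseteq(s,s']$. Its contribution telescopes to $c(h_{v_z},z)-c(h_{u_z},z)$. This is nonzero with conditional probability at most $\beta(v_z-u_z)$, and these bounds sum to $V=n\beta(s'-s)$. If all the points come from $\mathcal D_t$, the conditional means sum to $n(A_{s'}-A_s)$. The error is then at most

$$\min\Big\{2\beta(L_0-1),\ 3\sqrt{\beta\Lambda\max\{L_0/S,\,1/m\}}\Big\}.$$

The first bound also holds for $S=0$. It is zero if $\ell=1$, and at most $2\varepsilon$ if $\ell=\sqrt{g/(m\beta)}$. The second bound is at most $3\varepsilon\sqrt\Lambda$ if $\ell=Sg/m$. So the error is always at most $3\varepsilon\sqrt\Lambda$.

*Snapshot links.* The two models in each summand are at most $L_{p+1}$ updates apart, so we may take $V=mL_p\beta L_{p+1}$. The clipped average then deviates from its mean by at most $3\sqrt{\beta G\Lambda/m}\le5\varepsilon\sqrt\Lambda$.

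Suppose the points come from $\mathcal D_t$. For $p\ge1$, both models are constant over the block, so the mean is the target. For $p=0$, the mean is the block average of $A_\tau$ minus $A_{[s]_1}$, and the panel correction supplies the remaining difference. Every snapshot link thus has error at most $8\varepsilon\sqrt\Lambda$.

*Live averages.* Taking $V=mw$ bounds the error of the average of $c(h_\tau,z)$ by $3\sqrt{\Lambda/(mw)}$.

At most $3T^3$ sums are used in total, so all the deviation bounds hold with probability at least $1-\delta$. Let $w^*=\max\{1,\min\{L_k,\lfloor r/4\rfloor\}\}$. By Lemma 6, and since $w=1$ uses only $Z_t$, every interval with $w\le w^*$ contains $A_t$. Hence $\hat w\ge w^*$ and $|\hat a_t-A_t|\le2R_{w^*}$. Finally, $L_k\ge\ell g^k/2=1/(2\beta g)$, so

$$\frac1{mw^*}\le2\varepsilon^2+\frac8{mr}.\qquad∎$$

**Proof of Corollary 4.** Give each instance the ladder $L_i=2^i$, $i\le\lceil\log_2T\rceil$, with $S=0$. All panel links are trivial because $L_0=1$.

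For an instance of age $a$, use the windows $w=1$ and $2\le w\le a/6$. By Lemma 6, the links involve only models of age at least $a/2$. We may therefore clip with $\beta=2\kappa/a$, and each link has error at most $3\sqrt{2\beta\Lambda/m}$. Set the radii accordingly, and take $\Lambda=C\ln(T/\delta)$ to cover all instances and rounds.

The preceding proof gives estimates with

$$|\hat a(f)-\mathrm{Acc}_t(f)|\le P(f)+C\sqrt{\frac{\Lambda}{mr}},\qquad P(f)=C\log^2(2T)\sqrt{\frac{\kappa\Lambda}{m(a+1)}}.$$

Let $\hat f_t$ maximize $\hat a(f)-P(f)$. Then $\mathrm{Acc}_t(\hat f_t)\ge\mathrm{Acc}_t(f)-2P(f)-2C\sqrt{\Lambda/(mr)}$ for every $f$. ∎

### B.2 Every Schedule Has a Blind Spot

Intervals in this section consist of integers. A *schedule* is a sequence of sets $M_1,\dots,M_H$ with

$$\tau\in M_\tau\subseteq M_{\tau-1}\cup\{\tau\},\qquad|M_\tau|\le k+1,\qquad M_0=\emptyset.$$

The set $M_\tau$ lists the models *present* in round $\tau$. The *gaps* of round $\tau$ are the intervals $(u,v]$ between consecutive elements of $\{0\}\cup M_\tau$. For $\phi\ge0$, write $\phi(I)=\sum_{s\in I}\phi(s)$ and define the *energy*

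$$\mathcal E_t(\phi)=\sum_{\tau\le t}\ \sum_{I\text{ a gap of round }\tau}\frac{\phi(I)^2}{|I|}.$$

The energy will measure how visible it is to raise the accuracy in proportion to $\phi(s)$ at each update $s$.

**Lemma 7.** *Let $g,\ell\ge1$ be any reals with $\ell g^{k+1}\le H$. Put $b=\lfloor\ell\rfloor$, and call the intervals $((j-1)b,jb]$ cells. For every schedule there are $t\le H$ and a probability vector $\phi$ on $[1,t]$, constant on every cell, such that*

1. *$\phi$ is supported in $(t-10H/g,\ t]$;*
2. *$\|\phi\|_2^2\le2/\ell$;*
3. *$\mathcal E_t(\phi)\le4(35+\ln H)/g$.*

*Proof.* If $g<4$, take $t=H$ and let $\phi$ be uniform on the cells contained in $[1,H]$. Then $\|\phi\|_2^2\le2/H$. By Cauchy–Schwarz each round contributes at most $\|\phi\|_2^2$ to the energy, and all three claims follow. From now on assume $g\ge4$.

**Choosing the round.** For an interval $J\subseteq[1,H]$, let $n(J)\le k$ be the number of models born before $J$ and present throughout $J$. Choose $J=(a,t]$ to maximize $|J|g^{n(J)}$. The maximum is at least $H$. Put

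$$p=k-n(J),\qquad d_\lambda=|J|g^{-\lambda},$$

so that $d_{p+1}\ge H/g^{k+1}\ge\ell$. We will use the following fact.

($*$) *If $\lambda\ge1$ models born in $J$ are all present throughout a nonempty interval $I\subseteq J$, then $\lambda\le p+1$ and $|I|\le2d_\lambda$.*

The first claim is the memory constraint. For the second, remove the first round of $I$. What remains, if nonempty, has $n(\cdot)\ge n(J)+\lambda$. By maximality, $|I|-1\le d_\lambda$, and $d_\lambda\ge1$.

**A tree of lifetimes.** Our vector will be supported in $J$. We may thus ignore gaps outside $J$ and replace a gap $(u,v]$ with $u\le a<v$ by $(a,v]$. This can only increase the energy.

For $s\in J$, let $e(s)$ be the last round up to $t$ in which $s$ is present. Add $a$ as a root of depth 0, with $e(a)=t$. The parent of $s$ is the largest $u\in[a,s)$ with $e(u)\ge e(s)$. Let $u^+$ be the first $s\in(u,t]$ with $e(s)>e(u)$, or $t$ if there is none. Put $K_u=(u,u^+]$.

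For a node $u$ of depth $\lambda$, we have three properties.

(a) *Every $s$ with $u<s<u^+$ is a descendant of $u$.* Indeed, its parent lies in $[u,s)$, and we induct on $s$. In particular, the sets $K_u$ at a given depth are disjoint.

(b) *We have $|K_u|\le2d_\lambda$.* This is clear for the root. Otherwise $u^+\le e(u)+1$, and we apply ($*$) to $u$ and its non-root ancestors on $[u,e(u)]$.

(c) *If $(u,v]$ is a gap of round $\tau$, then $v\in K_u$, the depth of $v$ is at most $\lambda+1$, $\lambda\le p$, and $\tau-v+1\le2d_{\lambda+1}$.* Every node strictly between $u$ and $v$ has $e(\cdot)<\tau\le\min\{e(u),e(v)\}$, so $v\le u^+$. If $e(v)\le e(u)$, the parent of $v$ is $u$. Otherwise its parent is some $u'<u$, and $u$ is a descendant of $u'$ by (a). This gives the depth bound. For the last two claims, apply ($*$) on $[v,\tau]$ to $v$ and the $\lambda$ non-root nodes on the path to $u$.

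**Moving the mass.** Let $\phi^0$ be uniform on the cells contained in $J$. Since $|J|\ge g\ell\ge4b$, we have $\|\phi^0\|_2^2\le2/d_0$.

For $\lambda=0,\dots,p$, put $d=d_{\lambda+1}\ge b$ and obtain $\phi^{\lambda+1}$ from $\phi^\lambda$ as follows. For each node $u$ of depth $\lambda$ with $|K_u|>8d$, collect the mass of all cells contained in $K_u$. Spread it uniformly over the last $\lceil4d/b\rceil$ of these cells. They have total length at least $4d$ and lie in $(u^+-6d,u^+]$. Finally set $\phi=\phi^{p+1}$.

By Cauchy–Schwarz and (b), one step multiplies the squared norm by at most $2d_\lambda/(4d_{\lambda+1})=g/2$. Hence

$$\|\phi^\lambda\|_2^2\le2^{1-\lambda}/d_\lambda,\tag{2}$$

which gives claim 2.

Claim 1 is trivial for $g\le8$. For $g>8$, step 0 puts all the mass in $(t-6d_1,t]$. Later steps move it by at most $\sum_{\lambda\ge1}2d_\lambda<4d_1$, and $d_1\le H/g$.

**Bounding the energy.** Fix a node $u$ of depth $\lambda\le p$. Put $d=d_{\lambda+1}$ and $q_u=\sum_{s\in K_u}\phi^\lambda(s)^2$. Each round has at most one gap $(u,v]$ starting at $u$.

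By (a), a step $\lambda'>\lambda$ changes the cumulative mass only at nodes of depth at least $\lambda+2$. By (c), the mass of $(u,v]$ is therefore already final after step $\lambda$. We bound the cost of these gaps in three cases.

- *Case $|K_u|\le8d$.* By (c), such gaps occur in at most $10d$ rounds. Each costs at most $q_u$ by Cauchy–Schwarz.
- *Case $|K_u|>8d$ and $v>u^+-6d$.* By (c), this occurs in at most $8d$ rounds. The squared mass is at most $|K_u|q_u$, and $v-u\ge|K_u|/4$. The total cost is at most $32dq_u$.
- *Case $|K_u|>8d$ and $v\le u^+-6d$.* The gap carries mass only from the incomplete cell at the left end of $K_u$, so it costs at most $q_u\min\{1,b/(v-u)\}$. By (c), $v-u\ge\tau-u+1-2d$. Summing over $\tau$ gives at most $(2d+b+b\ln H)q_u$.

Thus the gaps starting at $u$ cost at most $(35+\ln H)d_{\lambda+1}q_u$ in total. By disjointness and (2),

$$\mathcal E_t(\phi)\le(35+\ln H)\sum_{\lambda=0}^p d_{\lambda+1}\frac{2^{1-\lambda}}{d_\lambda}\le\frac{4(35+\ln H)}g.\qquad∎$$

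### B.3 The Lower Bound

We first record an inequality that holds for all directions at once.

**Lemma 8.** *Let $\xi_j\in\{0,1\}$ be a finite adapted sequence with conditional means $p_j$. Let $\alpha_j\in\mathbb R^N$ be predictable, with $\|\alpha_j\|_2\le1$. There is a random $\Xi\ge0$ with $E\,\Xi\le\ln(1+N)$ such that, for all $\psi\in\mathbb R^N$,*

$$\sum_j\xi_j\langle\alpha_j,\psi\rangle^2\le2\sum_jp_j\langle\alpha_j,\psi\rangle^2+\Xi\|\psi\|_2^2.$$

*Proof.* For a fixed symmetric matrix $W$ and a random symmetric matrix $X$, we have $E\operatorname{tr}e^{W+X}\le\operatorname{tr}e^{W+\log Ee^X}$ (Tropp, 2012, Corollary 3.3). Since $e^x-1\le2x$ on $[0,1]$,

$$\log E\big[e^{\xi_j\alpha_j\alpha_j^\top}\mid\text{past}\big]\preceq2p_j\alpha_j\alpha_j^\top.$$

The trace exponential is monotone. Iterating therefore gives $E\operatorname{tr}e^{Q}\le N$ for $Q=\sum_j(\xi_j-2p_j)\alpha_j\alpha_j^\top$. Take $\Xi=\max\{0,\lambda_{\max}(Q)\}$ and apply Jensen's inequality. ∎

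**Proof of Theorem 2.** Renumber the rounds so that $t_0$ becomes round 0. Let $H=\lfloor1/(3\beta)\rfloor\ge1/(6\beta)$. With $g,\ell$ from (1), set

$$(g',\ell')=\begin{cases}(g/6,\ \ell)&\text{if }g\ge6,\\(1,\ \min\{\ell,H\})&\text{otherwise.}\end{cases}$$

Then $g'\ge g/6$ and $\ell'\ge\ell/6$, and Lemma 7 applies to $(g',\ell')$. Let $b=\lfloor\ell'\rfloor$, and let $N\le H$ be the number of cells that meet $[1,H]$.

**Step 1: the learners.** For $\theta\in[-\frac12,\frac12]^N$, write $\theta(s)$ for the coordinate of the cell containing $s$. Each point has a hidden uniform sign $\sigma$ and a flip time $F\in\{1,\dots,H,\infty\}$, with

$$\Pr(F=s\mid\sigma)=\beta\big(1+\sigma\theta(s)\big),\qquad1\le s\le H.$$

Note that $\Pr(F=\infty\mid\sigma)\ge1/2$.

For $s<F$, including all $s\le0$, the model $h_s$ is wrong on the point if $\sigma=1$ and right if $\sigma=-1$. For $s\ge F$ its prediction is reversed. The churn is at most $\beta$, and the accuracy of $h_t$ is

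$$A_t(\theta)=\tfrac12+\beta\sum_{s=1}^t\theta(s),\qquad 0\le t\le H.$$

To realize this, let all labels be 0 and let $x=(j,\omega)$ be uniform on $\{1,\dots,N_0\}\times[0,1)$. Draw independent uniform keys $\zeta_j\in[0,1)$, and generate $(\sigma,F)$ from $\omega+\zeta_j\bmod1$ by a quantile map. Every choice of $\theta$ and keys gives a deterministic learner with the stated churn and accuracy.

Unless two arrivals share an index $j$, their hidden pairs are i.i.d. given $\theta$ and independent of the covariates. We may assume $\hat a_t\in[0,1]$. Treating this independence as exact then changes the expected squared error by at most $(mT)^2/N_0$, which is negligible for large $N_0$. We do so, and condition on the covariates and the validator's seed.

Give the coordinates of $\theta$ independent priors with density proportional to $\cos^{2q}(\pi\theta_i)$, where $q=\lceil\log_2(2H)\rceil$. It suffices to lower bound the error averaged over this prior.

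**Step 2: the transcript.** Reveal the sign of every point on arrival. Let $M_\tau$ be the set of positive indices of the models held in round $\tau$. In each round $1\le\tau\le H$, also reveal the answers to the following questions.

- For each fresh point, ask whether $F\in I$ for the gaps $I$ from left to right, stopping at the first "yes".
- For each stored point with no "yes" so far, ask whether $F\in I=(\tau-1,\tau]$.

These answers determine every permitted evaluation. Indeed, a model held now was either held when the point arrived or was live while the point was stored. Given $\theta$ and the past, a question about $I$ is answered "yes" with probability at most $3\beta|I|$.

Let $t^*$ be the first round for which a vector as in Lemma 7 exists. This condition depends only on the schedule so far, so $t^*\le H$ is a stopping time. Choose such a vector $\phi$ by a fixed rule, and let $\psi\in\mathbb R^N$ list its values on the cells. By (1),

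$$\|\psi\|_2^2=\frac{\|\phi\|_2^2}b\le\frac C{\ell^2}\le\frac{Cm\beta}g,\qquad S\|\phi\|_2^2\le\frac{Cm}g.\tag{3}$$

The transcript $\mathsf x$ up to round $t^*$ determines $t^*$, $\psi$ and $\hat a_{t^*}$. It specifies a sign and an interval of flip times for each point. Up to a constant, its likelihood is therefore a product with one affine factor per point:

$$\beta\sum_{s\in I}\big(1+\sigma\theta(s)\big)\qquad\text{or}\qquad1-\beta\sum_{s=1}^{\tau}\big(1+\sigma\theta(s)\big).\tag{4}$$

The first form applies to a point that received a "yes" on $I$. The second applies to a point with no "yes" that was last held in round $\tau$.

**Step 3: an information inequality.** Let $P_{\mathsf x}(\theta)$ be the joint density of the transcript and $\theta$. For fixed $\mathsf x$, let $\partial$ denote differentiation in $\theta$ along $\psi(\mathsf x)$. Since $\phi$ has total mass one, $\partial A_{t^*}=\beta$.

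Both $P_{\mathsf x}$ and its gradient vanish on the boundary of the cube. Integrating by parts for each $\mathsf x$ separately, and then summing over $\mathsf x$, gives

$$E\big[(\hat a_{t^*}-A_{t^*})\,\partial\ln P\big]=\beta,\qquad E(\partial\ln P)^2=E[-\partial^2\ln P].$$

By Cauchy–Schwarz,

$$E(\hat a_{t^*}-A_{t^*})^2\ge\frac{\beta^2}{E[-\partial^2\ln P]}.\tag{5}$$

**Step 4: bounding the information.** The quantity $-\partial^2\ln P$ has three parts.

*The prior* contributes $2q\pi^2\sum_i\psi_i^2\sec^2(\pi\theta_i)$. Jensen's inequality gives $\int_{-1/2}^{1/2}\cos^{2q}(\pi u)\,du\ge2^{-q}$, so $E\sec^{2q}(\pi\theta_i)\le2^q$. Hence

$$E\max_i\sec^2(\pi\theta_i)\le(N2^q)^{1/q}\le4.$$

By (3), the expected contribution is at most $Cq\,m\beta/g$.

*A point with a "yes" on $I$* contributes at most $4(\phi(I)/|I|)^2$, by (4). This equals $4\langle\alpha,\psi\rangle^2$, where $\alpha$ lists the fractions of $I$ lying in the cells, so $\|\alpha\|_2\le1$. Apply Lemma 8 to the sequence of questions, conditionally on $\theta$ and with $\alpha_j=0$ after round $t^*$. On every transcript,

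$$\sum_jp_j\langle\alpha_j,\psi\rangle^2\le3\beta\big(m\,\mathcal E_{t^*}(\phi)+S\|\phi\|_2^2\big).$$

By Lemma 7 and (3), the expected contribution of all these points is at most $C\ln(1/\beta)\,m\beta/g$.

*A point with no "yes"* contributes at most $4\beta^2\phi((0,\tau])^2\le4\beta^2$. It contributes nothing unless $\tau>t^*-10H/g'$, and at most $S+11mH/g'$ points satisfy this. We have $H\le1/\beta$, and $S\le m\ell/g\le m/(\beta g)$ by (1). Their total contribution is therefore at most $Cm\beta/g$.

The denominator in (5) is thus at most $C\ln(1/\beta)\,m\beta/g$, and

$$E\max_{1\le t\le H}(\hat a_t-A_t)^2\ge\frac{\beta g}{Cm\ln(1/\beta)}=\frac{\varepsilon^2}{C\ln(1/\beta)}.$$

This bound holds on average over $\theta$ and the keys, so it holds for some fixed learner. ∎
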